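# Planning is as easy as policy evaluation for almost every reward function

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for online planning depend on how many policies are near-optimal, a quantity that is almost never known for a continuous-state system. We show that it is typically irrelevant. We consider discounted Markov decision processes with Lipschitz dynamics on a $d$-dimensional space, finitely many actions, and finitely many successors per transition. For any such dynamics and almost every Lipschitz reward, a planner that merges nearby states has error $n^{-1/\beta-1/d+o(1)}$ after $n$ expansions, from every initial state. A randomized version has error $n^{-1/2-1/\beta-1/d+o(1)}$. Here $\beta$ describes the tree of the optimal policy alone, and is bounded through a Rényi entropy of the transition probabilities. The number of actions disappears from both exponents, and neither can be improved. Deterministic systems need only $\varepsilon^{-o(1)}$ expansions for accuracy $\varepsilon$, although their worst-case exponent approaches $d$. No action-gap condition is used: gaps can vanish exponentially fast for an open set of rewards.

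## 1 Introduction

Many control problems combine continuous dynamics with $K$ actions and a random input that takes at most $N$ values. There are two classical ways to solve the resulting Markov decision process (MDP) to accuracy $\varepsilon$. Dynamic programming on a grid uses about $\varepsilon^{-d}$ states in dimension $d$. Tree search from the current state avoids the grid, but may need $\varepsilon^{-\log(NK)/\log(1/\gamma)}$ nodes, where $\gamma$ is the discount factor.

For optimistic planning (OP), Buşoniu and Munos (2012) replaced the second exponent by a problem-dependent *near-optimality exponent*, and computed it for three specially structured MDPs. In one of them, they observed that its ideal value is that of a single policy tree. They also asked how it depends on arbitrary transition probabilities, and what could be gained by merging states and maintaining a value function under smoothness assumptions. Behind these questions lies a more basic one: are easy planning problems the exception or the rule?

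Our main contribution is to show that they are the rule. Let an adversary choose the dynamics and the reward, and add to the reward a random function of arbitrarily small Lipschitz norm. We give an algorithm, *merged planning* (MP), whose value error and simple regret after $n$ expansions are then almost surely at most

$$
n^{-\frac1\beta-\frac1d+o(1)}\ \ \text{(deterministic MP)},\qquad
n^{-\frac12-\frac1\beta-\frac1d+o(1)}\ \ \text{(randomized MP)},
$$

uniformly over initial states. The *evaluation exponent* $\beta\le\log N/\log(1/\gamma)$ involves only the optimal policy. For value estimation, both rates are optimal even when actions have no effect on the dynamics. The second is faster than the Monte Carlo rate for all $\gamma,K,N,d$. For deterministic systems, the error decreases faster than every power of $n$.

If each state had its own independent perturbation, near-ties between actions would simply be rare. A continuous perturbation does not have this effect. It moves the surface on which two actions tie, and optimal trajectories may converge to that surface wherever it lies. The near-optimality exponent can therefore stay positive on an open set of rewards for a deterministic system (Section 5.3). We prove instead that no trajectory meets many near-ties that are *far from one another*, counted across all scales. Repeated visits to the same near-tie are made cheap by merging.

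Problem-dependent bounds for tree search were given by Hren and Munos (2008) for deterministic systems, and by Szörényi et al. (2014), Grill et al. (2016) and Jonsson et al. (2020) for sampled transitions. The TrailBlazer algorithm of Grill et al. attains cost $\tilde O(\varepsilon^{-2})$ under conditions on the action gaps. Without such conditions, Beck et al. (2023) obtain polynomial cost, with an exponent that grows as $\gamma\to1$. The methods for sampled transitions use a weaker model than ours, which, like that of OP, returns whole transition distributions. Leurent and Maillard (2020) merge identical states, while Buşoniu et al. (2016) and Shah et al. (2019) combine search with a learned value function. The multigrid method of Chow and Tsitsiklis (1991) and the randomized method of Rust (1997) assume transition densities, which our systems lack. Two recent preprints (arXiv:2612.24076 and arXiv:2612.32437) study simulator cost under Lipschitz assumptions close to ours. To our knowledge, no earlier result removes the number of actions from the exponent for almost every Lipschitz reward.

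Several ingredients are borrowed. MP uses the largest-contribution rule of OP, multilevel telescoping (Heinrich, 1998; Giles, 2008), and TrailBlazer's device of passing through a decision once its best action is known. The perturbation model follows smoothed analysis (Spielman and Teng, 2004) and prevalence (Hunt et al., 1992). Our estimate on ties is a continuous, multiscale relative of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). That typical objectives have simple optimizers is also a theme of ergodic optimization (Contreras, 2016; Bochi and Zhang, 2016).

Section 2 sets up the problem and Section 3 describes MP. Section 4 gives the main theorem, Section 5 examines particular classes of MDPs and lower bounds, and Section 6 concludes. Complete proofs follow in the supplementary material.

## 2 Background

The state space is a compact metric space $(X,\ell)$ of diameter at most 1. The action set $U$ has $K\ge2$ elements, and $\gamma\in(0,1)$. Each distribution $p(x,u,\cdot)$ is supported on at most $N$ states, and we write $P_uf(x)=\sum_{x'}p(x,u,x')f(x')$. The expected reward is $r(x,u)$. *Expanding* $x$ reveals $r(x,u)$ and $p(x,u,\cdot)$ for all $u$. Any state may be expanded.

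A set is *$\rho$-separated* if its points are at pairwise distances at least $\rho$. We assume:

**(A1)** For some $L\ge1$ with $\gamma L<1$, we have $\mathrm{Lip}(P_uf)\le L\,\mathrm{Lip}(f)$ for all $u$ and all Lipschitz $f$.

**(A2)** For some $a\ge1$, $d>0$ and all $0<\rho\le R$, a $\rho$-separated subset of a closed ball of radius $R$ has at most $a(R/\rho)^d$ points.

For example, let $x'=F(x,u,w)$ on a compact subset of $\mathbb R^m$ of diameter at most 1. Suppose $F$ is $L_0$-Lipschitz in $x$, and $w$ has a finitely supported law depending only on $u$. The assumptions hold with $\ell(x,y)=\|x-y\|^\alpha$ and $d=m/\alpha$, for any $\alpha\in(0,1]$ with $\gamma L_0^\alpha<1$. Unstable dynamics are thus included, with "Lipschitz" read as "$\alpha$-Hölder".

A reward is *admissible* if it takes values in $[0,1]$ and is 1-Lipschitz in $x$. Put $\Lambda=1/(1-\gamma L)\ge1/(1-\gamma)$. The optimal values satisfy

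$$Q^*(x,u)=r(x,u)+\gamma P_uV^*(x),\qquad V^*(x)=\max_uQ^*(x,u).$$

For admissible $r$, value iteration shows that they lie in $[0,\Lambda]$ and are $\Lambda$-Lipschitz. The *simple regret* of $u$ at $x$ is $\Delta(x,u)=V^*(x)-Q^*(x,u)$. Let $\pi(x)$ be the first optimal action in a fixed order. The *action gap*

$$g(x)=\min_{u\ne\pi(x)}\Delta(x,u)$$

is the difference of the two largest Q-values, so it is $2\Lambda$-Lipschitz.

For each $\rho\in(0,1]$ we fix, independently of the reward, a maximal $\rho$-separated set $Z(\rho)$ and a rounding map $x\mapsto\langle x\rangle_\rho\in Z(\rho)$ with $\ell(x,\langle x\rangle_\rho)<\rho$.

## 3 Merged planning algorithm

Given a target accuracy $\varepsilon<1/3$, set

$$\eta=\tfrac{1-\gamma}3,\quad G=1+\eta,\quad t_k=\varepsilon G^k,\quad D=\min\{k:t_k\ge\Lambda\},\quad B=\lceil\sqrt D\rceil.$$

MP defines functions $v_k$ that approximate $V^*$ within $t_k$, and evaluates them only on demand. For $k\ge D$, $v_k\equiv0$. For $k<D$, $v_k(x)$ depends only on $[x]_k=\langle x\rangle_{\eta t_k/\Lambda}$. A pair $([x]_k,k)$ is an *entry* of level $k$. Each entry is computed at most once, from higher levels, and stored in an initially empty table.

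Fix $k<D$, and put $\bar v=v_{k+B}$ and $\bar Q(x,u)=r(x,u)+\gamma P_u\bar v(x)$. A state is *clear* if one action has a $\bar Q$-value exceeding all others by more than $2t_{k+B}$. Otherwise it is *ambiguous*. The *stopped tree* at $x'$ has root $x'$, branches over the successors of the $\bar Q$-best action at each clear state, and has a leaf at each ambiguous state.

A node $s$ with state $x(s)$, depth $|s|$ and path probability $P(s)$ has *contribution* $c(s)=\gamma^{|s|}P(s)$. MP corrects $\bar v(x')$ by sums of the form $\sum_sc(s)\varphi_j(x(s))$ over the stopped tree, where

$$
\varphi_j=\mathbf 1_{\rm ambiguous}\,(v_{k+j}-v_{k+j+1})\quad(1\le j<B),\qquad
\varphi_B=\mathbf 1_{\rm clear}\,\big(\max_u\bar Q(\cdot,u)-\bar v\big).
$$

The $j$th sum is computed with relative tolerance $\delta_j=\eta G^{-j}/(6j^2)$.

> **Algorithm 1** Computation of $v_k(x)$
>
> 1. If $k\ge D$, return 0.
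> 2. Set $y=[x]_k$. If $(y,k)$ is in the table, return its value.
> 3. Expand $y$.
> 4. For each successor $x'$ of $y$, using the stopped tree at $x'$, set $\hat v(x')=\bar v(x')+\sum_{j=1}^B\mathrm{Sum}(\varphi_j,\delta_j)$.
> 5. Set $q(u)=r(y,u)+\gamma P_u\hat v(y)$ for each $u$.
> 6. Store and return $\max_uq(u)$.

The routine $\mathrm{Sum}(\varphi,\delta)$ discards all nodes of depth at least $h$, where $h$ is the least integer with $\Lambda\gamma^h\le\delta/2$. Starting from the root, it repeatedly visits the available node of largest contribution. After $n\ge1$ visits, let $W$ be the total contribution of the *frontier*, meaning the unvisited children of visited nodes.

- The **deterministic** version stops when $\Lambda W\le\delta/2$. It returns the sum of $c(s)\varphi(x(s))$ over visited nodes.
- The **randomized** version stops when $\Lambda WD/\sqrt n\le\delta/2$. If $W>0$, it draws $n$ independent paths. Each starts at a frontier node $s$ chosen with probability $c(s)/W$ and follows random transitions to a leaf of the truncated tree. The routine returns the sum over visited nodes, plus $W$ times the average of the discounted sums of $\varphi$ along these paths.

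Each entry has its own independent random bits. Hence $v_k$ is a well-defined function of the bits at levels at least $k$, whatever the order of the calls.

From an initial state $x_0$, MP returns $v_0(x_0)$ and an action maximizing $q$ in that computation. It needs no knowledge of the exponent or the perturbation introduced next.

## 4 Analysis of merged planning

Let $\mathcal T_x$ be the infinite tree of trajectories of the optimal policy $\pi$ from $x$. We call $\beta\ge0$ an *evaluation exponent* if there is $a'\ge1$ with the following property. For all $x$ and $\delta\in(0,1]$, one can remove at most

$$a'\delta^{-\beta}\log^{a'}(e/\delta)\tag{1}$$

nodes from $\mathcal T_x$ so that the remaining contributions sum to at most $\delta$. Truncation by depth shows that $\log N/\log(1/\gamma)$ is always an evaluation exponent. Define

$$\beta'=\beta\ \ \text{for deterministic MP},\qquad \beta'=\frac{2\beta}{2+\beta}\ \ \text{for randomized MP}.$$

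To define the perturbation, for $j\ge1$ and $z\in Z(2^{-j})$ let

$$\psi_{j,z}(x)=\min\{2^{-j},\,(2^{1-j}-\ell(x,z))_+\}.$$

For each $j$, at most $M=a2^d$ of these bumps are nonzero at any point. With independent coefficients $\xi_{j,z,u}$ uniform on $[-1,1]$ and $\sigma\in(0,1]$, put

$$\xi(x,u)=\frac{\sigma}{4M}\sum_{j\ge1}\frac1{j^2}\sum_{z\in Z(2^{-j})}\xi_{j,z,u}\,\psi_{j,z}(x).\tag{2}$$

Each inner sum is $2M$-Lipschitz and bounded by $M2^{-j}$. Thus $|\xi|\le\sigma$ and $\mathrm{Lip}(\xi)\le\sigma$ always.

**Theorem 1.** *Assume (A1) and (A2). Fix any Lipschitz base reward $\bar r$, and let $r=\bar r+\xi$. Suppose*

$$\zeta:=\frac{\log(1/\varepsilon)}{\sqrt{\log(1/\varepsilon)}+\log(1/\sigma)}\ge C_0,$$

*where $C_0$ depends only on $\gamma,L,N,K,a,d$. The following holds outside an event of probability at most $\varepsilon$ over $\xi$.*

*If $r$ is admissible and has evaluation exponent $\beta$, then from every $x_0\in X$, MP returns a value within $\varepsilon$ of $V^*(x_0)$ and an action of simple regret at most $2\varepsilon$, after at most*

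$$\Big(\frac1\varepsilon\Big)^{\frac{\beta'd}{\beta'+d}+\frac{C}{\log\zeta}}\tag{3}$$

*expansions. Here $C$ depends only on the parameters above and on $\beta,a'$. For randomized MP, this holds with probability at least $1-\varepsilon$ over its own bits. Deterministic MP meets the accuracy guarantee for every admissible reward.*

For fixed $\sigma$, the extra term in (3) is $O(1/\log\log(1/\varepsilon))$. By the Borel–Cantelli lemma along $\varepsilon=2^{-i}$, the conclusion almost surely holds at all sufficiently small dyadic accuracies. Inverting (3) gives the rates stated in the introduction.

Since $\bar r$ is arbitrary, the exceptional admissible rewards lie in a set that is null for every translate of one compactly supported measure on Lipschitz functions. This is the meaning of "almost every" in the sense of Hunt et al. (1992).

*Proof sketch.* An entry makes calls to nearby levels only at near-ties. Each call can cost a polylogarithmic factor beyond what policy evaluation requires, so we must prevent these factors from accumulating over all $D$ levels.

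Consider a sequence of nested calls. If a near-tie at accuracy $t$ lies at distance $R$ from the earlier ones, call $\log_2(R/t)$ its novelty. We show that large novelties are exponentially unlikely, jointly over locations and scales. There are only $e^{O(D)}$ possible sequences, so along each one the large novelties sum to $O(D)$.

A pigeonhole argument then gives a threshold $\tau$ exceeded by only $o(D/\tau)$ novelties. Every other near-tie lies close to one of these, and its entry can be specified relative to that one with $O(\tau)$ bits. Hence $o(D)$ extra bits identify any computed entry. □

The running time obeys the same bound as (3), if model calls, roundings and table accesses count as single operations. Because the guarantee covers all states, applying MP at every step gives a $2\varepsilon/(1-\gamma)$-optimal controller.

## 5 Some interesting classes of MDPs

### 5.1 Arbitrary transition probabilities

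**Proposition 2.** *If $\theta\in(0,1)$ and $\sum_{x'}\big(\gamma\,p(x,\pi(x),x')\big)^\theta\le1$ for all $x$, then $\beta=\theta/(1-\theta)$ is an evaluation exponent.*

In terms of the Rényi entropy $H_\theta(p)=\frac1{1-\theta}\log\sum_ip_i^\theta$, the condition reads

$$\beta\ \ge\ \frac{\sup_xH_{\beta/(1+\beta)}\big(p(x,\pi(x),\cdot)\big)}{\log(1/\gamma)}.$$

Uniform probabilities give $\log N/\log(1/\gamma)$, the value that Buşoniu and Munos identified as ideal. By concavity of $t^\theta$, the bound decreases as the probabilities become less uniform in the majorization order. For fixed $N$ and $\gamma$, it tends to 0 as transitions become deterministic.

Both exponents in Theorem 1 are sharp for every probability vector.

**Proposition 3.** *Fix $\gamma,d,K$ and positive probabilities $p_1,\dots,p_N$ with $N\ge2$. Let $\sum_i(\gamma p_i)^\theta=1$ and $\beta=\theta/(1-\theta)$. There is a system satisfying (A1) and (A2), with these probabilities at every transition, and a constant $c>0$ such that, for $\sigma\le1/4$ and small $\varepsilon$:*

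*(i) A deterministic planner that estimates $V^*(x_0)$ within $\varepsilon$ for all admissible rewards uses at least $c\,\varepsilon^{-1/(1/\beta+1/d)}$ expansions on $r=\frac12+\xi$, for every $\xi$.*

*(ii) For any randomized planner with at most $c\,\varepsilon^{-1/(1/2+1/\beta+1/d)}$ expansions, there is a base reward, with $\bar r+\xi$ always admissible, on which the value error exceeds $\varepsilon$ with probability at least $1/2$.*

### 5.2 Deterministic transitions

When $N=1$ we may take $\beta=0$. For almost every admissible reward, deterministic MP then needs

$$(1/\varepsilon)^{O(1/\log\log(1/\varepsilon))}$$

expansions. Equivalently, its error is at most $n^{-c\log\log n}$. The worst case is very different.

**Proposition 4.** *Fix $\gamma,d,K$, and let $\frac1\kappa=\frac{\log(1/\gamma)}{\log K}+\frac1d$. There is a deterministic system satisfying (A1) and (A2) with the following property, for $\sigma\ge0$ and small $\varepsilon+\sigma$. Suppose a planner uses at most $n$ expansions and estimates $V^*(x_0)$ within $\varepsilon$ with probability at least $3/4$, for every base reward with $\bar r+\xi$ always admissible. Then $n\ge c(\varepsilon+\sigma)^{-\kappa}$.*

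At $\sigma=0$, the worst-case exponent is at least $\kappa$, which tends to $d$ as $\gamma\to1$. The two results also determine how much perturbation is needed. Subpolynomial cost is achieved whenever $\sigma=\varepsilon^{o(1)}$, since then $\zeta\to\infty$. It is impossible in general when $\sigma\le\varepsilon^c$ for a fixed $c>0$.

### 5.3 Vanishing action gaps

Theorem 1 cannot be obtained by showing that typical problems satisfy the hypotheses of the existing tree-search bounds.

**Proposition 5.** *There is a deterministic planar system with two actions, satisfying (A1) and (A2), an initial state, and a ball of admissible rewards in the Lipschitz norm, such that for every reward in the ball:*

- *the action gap at time $k$ on the optimal trajectory is $O((3/4)^k)$;*
- *the near-optimality exponent of Buşoniu and Munos (2012) is at least $1/12$.*

In this example the optimal controller performs a bisection-like search for the point where its two actions tie. Perturbing the reward only moves the target. The search tree has exponentially many near-optimal branches, but their states are close together and MP merges them.

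## 6 Conclusions

For almost every Lipschitz reward, the exponent of planning is set by the randomness of the optimal trajectory and the dimension of the state space. Choosing among actions costs only a subpolynomial factor.

The result concerns exponents. Its constants grow with $d$, $K$ and $\Lambda$, and the $o(1)$ term decreases slowly. It would be interesting to know whether the overhead can be made polylogarithmic. The proof also needs the perturbation to be nearly as rough as Lipschitz continuity allows, so it does not settle the question for almost every $C^2$ reward. Finally, it uses finiteness of $N$ to count call sequences, and continuous noise would need a different argument.

---

# Supplementary material

## A Proof of Theorem 1

Numbered constants depend only on $\gamma,L,N,K,a,d$. The constant $C$ may change between occurrences. In Lemmas 7 and 10 and in the final count, it may also depend on $\beta,a'$. Note that $D\asymp\log(1/\varepsilon)$, and that $\zeta\ge C_0$ forces $D$ to be large. By (A2), there are at most $Ct_k^{-d}$ entries of level $k$, and at most $e^{CD}$ entries in all.

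### A.1 Accuracy and cost of one entry

**Lemma 6.** *Let $r$ be admissible. Then $\|v_k-V^*\|_\infty\le t_k$ for all $k$, and the returned action has regret at most $2\varepsilon$ from every state. This holds surely for deterministic MP, and with probability at least $1-\varepsilon$ for randomized MP.*

*Proof.* First consider $\mathrm{Sum}(\varphi,\delta)$ for a fixed tree and function. Discarded nodes have total contribution at most $\Lambda\gamma^h\le\delta/2$. The other unvisited nodes have total contribution at most $\Lambda W$. So the deterministic error is at most $\delta\|\varphi\|_\infty$.

In the randomized version, $W$ times a path sum is an unbiased estimate of the unvisited part, bounded in absolute value by $\Lambda W\|\varphi\|_\infty$. By Hoeffding's inequality, the same error bound holds with probability at least $1-2e^{-D^2/2}$.

We now use downward induction on $k$, the case $k\ge D$ being immediate. Condition on the bits of higher levels, and suppose those levels are accurate. This fixes the stopped trees and the functions $\varphi_j$. Since $|\bar Q-Q^*|\le t_{k+B}$, the action chosen at a clear state $x$ is $\pi(x)$. At such a state,

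$$(V^*-\bar v)(x)=\varphi_B(x)+\gamma P_{\pi(x)}(V^*-\bar v)(x).$$

Iterating over the stopped tree at $x'$ gives

$$V^*(x')=\bar v(x')+\sum_{s\ \rm clear}c(s)\varphi_B(x(s))+\sum_{s\ \rm ambiguous}c(s)(V^*-\bar v)(x(s)).$$

Ambiguous nodes are leaves, so their contributions sum to at most 1. Replacing $V^*$ by $v_{k+1}$ in the last sum therefore costs at most $Gt_k$. At ambiguous states, $v_{k+1}-\bar v=\sum_{j<B}\varphi_j$.

Since $\|\varphi_j\|_\infty\le3t_{k+j}$, the calls to Sum add an error of at most $\sum_j\eta t_k/(2j^2)\le\eta t_k$. Rounding $x$ to $[x]_k$ changes Q-values by at most $\eta t_k$. Hence

$$|q(u)-Q^*(x,u)|\le\big(\gamma(G+\eta)+\eta\big)t_k\le(\gamma+3\eta)t_k=t_k.$$

This proves the induction step and, at $k=0$, the regret bound. A union bound over all entries and their calls to Sum gives failure probability at most $e^{CD-D^2/2}\le\varepsilon$. □

**Lemma 7.** *Suppose the conclusion of Lemma 6 holds. Computing an entry $(y,k)$ takes at most $e^{CB}$ expansions, apart from recursive calls. It calls only entries $(y',k+j)$ with $1\le j\le B$, and:*

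*(a) $y'=[x]_{k+j}$ for some $x$ reachable from $y$ in at most $C_1j$ transitions;*

*(b) for each $j$, at most $D^CG^{\beta'j}$ entries are called;*

*(c) if $j<B$, then $g(y')\le2^{B+3}t_{k+j}$.*

*Proof.* The stopped tree at $x'$ is a subtree of $\mathcal T_{x'}$. Contributions decrease along paths, so Sum visits nodes in order of decreasing contribution. By (1), we have $W\le\delta'$ after $a'\delta'^{-\beta}\log^{a'}(e/\delta')$ visits, for any $\delta'\in(0,1]$.

For the deterministic version, take $\delta'=\delta/(2\Lambda)$. For the randomized version, take $\delta'=\delta^{2/(2+\beta)}$ and allow $(2\Lambda D)^2$ times that number of visits. Then

$$\Lambda WD/\sqrt n\le\delta'^{\,1+\beta/2}/2=\delta/2.$$

For $\delta=\delta_j$, the depth limit is $O(j)$, with a constant depending only on $\gamma$ and $L$. Including sampled paths, $\mathrm{Sum}(\varphi_j,\delta_j)$ therefore touches at most $D^CG^{\beta'j}$ nodes.

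Each touched node needs one expansion and at most $NK+1$ evaluations of $\bar v$. If it is ambiguous and $j<B$, it also needs $v_{k+j}$ and $v_{k+j+1}$. This proves the cost bound, (a) and (b).

Calls with $j<B$ occur only at ambiguous states, where $g\le4t_{k+B}$. Rounding adds at most $2\eta t_{k+j}$ to the gap. Since $G\le2$, (c) follows. □

### A.2 Separated near-ties are unlikely

Let $J=\lceil8K\Lambda^2\rceil$ and $b=J\lceil C_2(\sqrt D+\log(1/\sigma))\rceil$. Choose $C_2$ so large that $b\ge B+3$ and

$$
\frac{640M\Lambda^2(\log_2\frac1\varepsilon+3)^2}{\sigma}\le2^{\frac b{2J}},\qquad
2JK^2\le2^{\frac b{8J}},\qquad
D\log_2\tfrac1\varepsilon\le2^{\frac b{16J}}.\tag{4}
$$

Then $D/b\asymp\zeta$.

Put $\lambda_q=2^{-bq}$. The *blocks* are the integers $q\ge1$ with $\lambda_q\ge\varepsilon$. A *pattern* $A$ assigns to each block $q$ a $\lambda_{q-1}$-separated set $A_q\subset X$. Its size is $|A|=\sum_q|A_q|$. The pattern is *tied* if $r$ is admissible and $g\le\lambda_q$ on $A_q$ for every $q$.

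**Lemma 8.** *A fixed pattern $A$ is tied with probability at most $2^{-b|A|/(8J)}$.*

The difficulty is that a bump added to one action at $y$ also changes future rewards near $y$, which could cancel its effect on the gap. We choose the width of the bump so that most of its support is rarely visited.

*Proof.* **Step 1: choosing scales.** For $S\subset X$, let $\mu_x(S)$ be the expected discounted number of visits to $S$ under $\pi$ from $x$. For a block $q$ with $A_q\neq\emptyset$, put $\rho_i=\lambda_q2^{ib/J}$, so that $\rho_J=\lambda_{q-1}$. For $0\le i<J$, define

$$S_i=\{x:\rho_i<\ell(x,A_q)\le\rho_{i+1}\},\qquad m_i(y)=\gamma\sum_{u,x'}p(y,u,x')\,\mu_{x'}(S_i).$$

The sets $S_i$ are disjoint, so $\sum_im_i(y)\le K\Lambda$. For some $i$, the average of $m_i$ over $A_q$ is thus at most $1/(8\Lambda)$.

If $A$ is tied, Markov's inequality now gives, for each such block, an index $i$, a set $A_q'\subset A_q$ with $|A_q'|\ge|A_q|/2$, and distinct actions $u_y,u_y'$ for each $y\in A_q'$, such that

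$$m_i(y)\le\frac1{4\Lambda},\qquad\Delta(y,u_y)\le\lambda_q,\qquad\Delta(y,u_y')\le\lambda_q.\tag{5}$$

There are at most $(2JK^2)^{|A|}$ choices of these data. Fix one, and let $\mathcal E$ be the event that $r$ is admissible and (5) holds for all blocks.

In block $q$, define the integer $j$ by $2^{-j}=\rho_{i+1}/8$. For each $y\in A_q'$, *select* the coefficient $\xi_{j,z,u_y}$ with $z=\langle y\rangle_{2^{-j}}$. Its bump takes its maximum $2^{-j}$ at $y$ and is supported within distance $3\rho_{i+1}/8$ of $y$. So these supports are disjoint, and $\ell(x,A_q)=\ell(x,y)$ on the support belonging to $y$.

Since $\lambda_q/8<2^{-j}\le\lambda_{q-1}/8$, different blocks use different values of $j$. Condition on all unselected coefficients.

**Step 2: comparing two outcomes.** Let $r,r'$ be two outcomes in $\mathcal E$ whose selected coefficients agree in the blocks before $q$. Write $\rho=\rho_i$ and $S=S_i$ for block $q$.

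Let $\alpha_y$ be the part of $(r-r')(y,u_y)$ due to the coefficient selected for $y$ in this block, and let $\alpha=\max_y|\alpha_y|$. By (2), all later blocks together change the reward by at most $\lambda_q\le\rho$. We claim that

$$\alpha\le20\Lambda^2\rho.\tag{6}$$

Put $f=V^*_r-V^*_{r'}$, $F=\max_{A_q'}|f|$ and $O=\{x:\ell(x,A_q')\le\rho\}$. On $O$, Lipschitz continuity gives $|f|\le F+2\Lambda\rho$. Outside $O$, we have $|r-r'|\le\rho+\alpha\mathbf 1_S$. If $\pi$ is the optimal policy for $r$, then

$$f(x)\le(r-r')(x,\pi(x))+\gamma P_{\pi(x)}f(x).$$

Iterating until the first visit to $O$ yields

$$f(x)\le\alpha\mu_x(S)+3\Lambda\rho+F.$$

Average this over the successors of $y$ and use (5). The same argument applies with $r$ and $r'$ exchanged. For $y\in A_q'$ and every $u$, we obtain

$$|\gamma P_uf(y)|\le\frac\alpha{4\Lambda}+3\Lambda\rho+\gamma F.\tag{7}$$

Next use the identity

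$$f(y)=(r-r')(y,u)+\gamma P_uf(y)+\Delta_r(y,u)-\Delta_{r'}(y,u).$$

For $u\in\{u_y,u_y'\}$, the last difference is at most $\rho$ in absolute value. Let $E=\alpha/(4\Lambda)+5\Lambda\rho$.

For $u=u_y'$, the reward difference is at most $\rho$, so (7) gives $F\le E+\gamma F$. For $u=u_y$, it is within $\rho$ of $\alpha_y$, so $\alpha\le E+(1+\gamma)F$. Together these give

$$\alpha\le\frac{2E}{1-\gamma}\le2\Lambda E=\frac\alpha2+10\Lambda^2\rho,$$

which is (6).

**Step 3: volume.** The quantity $\alpha_y$ equals the difference of the two coefficients multiplied by

$$\frac{\sigma2^{-j}}{4Mj^2}=\frac{\sigma\rho\,2^{b/J}}{32Mj^2},$$

and $j\le\log_2(1/\varepsilon)+3$. By (4) and (6), two outcomes in $\mathcal E$ that agree before block $q$ differ by at most $2^{-b/(2J)}$ in each selected coefficient of block $q$.

Thus the projection of $\mathcal E$ on its first block lies in a cube of that side. The same holds for the next block in each section of $\mathcal E$, and so on. Fubini's theorem gives

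$$\mathbb P(\mathcal E)\le2^{-\frac b{2J}\sum_q|A_q'|}\le2^{-b|A|/(4J)}.$$

Summing over the choices in Step 1 and using (4) proves the lemma. □

A *chain* is a sequence of entries with strictly increasing levels, starting at level 0, in which consecutive entries are related as in Lemma 7(a). The set of chains does not depend on the reward.

**Lemma 9.** *With probability at least $1-\varepsilon$, every tied pattern whose points all lie on one chain satisfies $b|A|\le C_3D$.*

*Proof.* A chain is determined by its first entry, its levels, and at most $C_1D$ transitions. There are therefore at most

$$C\varepsilon^{-d}\,2^D(NK+1)^{C_1D}\le e^{CD}$$

chains, each with at most $D$ entries.

A subpattern of a tied pattern is tied, so it suffices to exclude patterns of size exactly $w=\lceil C_3D/b\rceil$. Each chain carries at most $(D\log_2(1/\varepsilon))^w$ of these. By Lemma 8 and (4), the probability that any is tied is at most $e^{CD}2^{-bw/(16J)}$. This is at most $\varepsilon$ when $C_3$ is large enough. □

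### A.3 Counting the computed entries

**Lemma 10.** *Suppose $r$ is admissible and the conclusions of Lemmas 6 and 9 hold. From any $x_0$, MP computes at most $G^{\beta'k}e^{CD/\log\zeta}$ entries of level $k$.*

*Proof.* The *parent* of a computed entry is the entry that first called it. Fix a computed entry of level $k$. Together with its ancestors, it forms a chain $(y_0,0),(y_1,k_1),\dots$.

Call a non-root member *long* if $k_i-k_{i-1}=B$, and *short* otherwise. There are at most $D/B\le\sqrt D$ long members. By Lemma 7(c), a short member satisfies $g(y_i)\le2^bt_{k_i}$.

**Step 1: total novelty.** For a short member, let $R_i$ be the distance from $y_i$ to the nearest earlier short member, with $R_i=1$ for the first. Its novelty is $\nu_i=\log_2(R_i/t_{k_i})$, possibly $-\infty$. Define

$$A_q=\{y_i:\ i\text{ short},\ \ 2^bt_{k_i}\le\lambda_q,\ \ \lambda_{q-1}\le R_i\}.$$

For two indices $i<i'$ in this set, $\ell(y_i,y_{i'})\ge R_{i'}\ge\lambda_{q-1}$. So $A$ is a tied pattern on the chain. Each short index appears in at least $\nu_i/b-3$ blocks. Lemma 9 therefore gives

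$$\sum_{i:\,\nu_i\ge6b}\nu_i\le2b|A|\le2C_3D.\tag{8}$$

**Step 2: choosing a threshold.** Let $I=\lceil\frac12\log_2(D/b)\rceil$. For large $C_0$, we have $I\asymp\log\zeta$. Consider the thresholds $\tau=6b\,2^m$ with $0\le m<I$, all of which are at most $6\sqrt{bD}$.

Let $n(\tau)$ be the number of novelties exceeding $\tau$. The thresholds below a given $\nu_i$ sum to at most $2\nu_i$, so (8) gives $\sum_\tau\tau\,n(\tau)\le4C_3D$. Hence some threshold satisfies

$$n(\tau)+1\le n_\tau:=\Big\lfloor\frac{4C_3D}{I\tau}\Big\rfloor+1.$$

Assign our entry to one such threshold.

**Step 3: a short description.** Call a short member *fresh* if it is the first short member or if $\nu_i>\tau$. There are at most $n_\tau$ fresh members.

From any other short member $(y_i,k_i)$, pass repeatedly to the nearest earlier short member until a fresh one is reached. Levels decrease, so each move has length at most $2^\tau t_{k_i}$. Thus $y_i$ lies within

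$$D2^\tau t_{k_i}\le2^{2\tau}t_{k_i}$$

of a fresh ancestor.

Now walk from our entry back to the root. At a short member that is not fresh, *jump* to such a fresh ancestor. At any other member, *step* to the parent. Jumps land on distinct fresh members, so there are at most $n_\tau$ jumps. Steps start at fresh or long members, so there are at most $n_\tau+\sqrt D$ steps.

Read this walk forward from the root. The type and destination level of each move can be chosen in at most $2D$ ways. Given these:

- a jump has at most $a(2^{2\tau}\Lambda/\eta)^d\le2^{C\tau}$ destinations, by (A2);
- a step that raises the level by $j$ has at most $D^CG^{\beta'j}$ destinations, by Lemma 7(b).

The level increases of the steps sum to at most $k$. Hence the number of level-$k$ entries assigned to $\tau$ is at most

$$G^{\beta'k}\,2^{C\tau n_\tau}\,D^{C(n_\tau+\sqrt D)}.$$

Since $\log_2D\le\tau$, the logarithm of the last two factors is at most

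$$C\Big(\frac DI+\sqrt{bD}+\sqrt D\log D\Big)\le\frac{CD}{\log\zeta}.$$

Here we used $D/b\asymp\zeta\le C\sqrt D$. Summing over the $I$ thresholds completes the proof. □

**End of the proof of Theorem 1.** The exceptional event for $\xi$ is that of Lemma 9. Accuracy follows from Lemma 6. By Lemma 10 and (A2), the number of computed entries of level $k$ is at most

$$e^{CD/\log\zeta}\min\{(t_k/\varepsilon)^{\beta'},\,t_k^{-d}\}\le e^{CD/\log\zeta}\,\varepsilon^{-\frac{\beta'd}{\beta'+d}}.$$

The inequality bounds the minimum by the geometric mean with weights $d/(\beta'+d)$ and $\beta'/(\beta'+d)$. There are $D$ levels, and each entry takes at most $e^{CB}$ expansions. Since $D\asymp\log(1/\varepsilon)$, this proves (3). □

## B Proofs for Section 5

**Proof of Proposition 2.** By induction on depth, $\sum_{|s|=i}c(s)^\theta\le1$ for every $i$. Let $h$ be least with $\Lambda\gamma^h\le\delta/2$, and put $\chi=(\delta/2h)^{1/(1-\theta)}$.

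Remove the nodes of depth less than $h$ with $c(s)\ge\chi$. There are at most $h\chi^{-\theta}=h(2h/\delta)^\beta$ of them. The remaining contributions sum to at most $h\chi^{1-\theta}+\Lambda\gamma^h\le\delta$. Since $h=O(\log(e/\delta))$, this gives (1). □

**Proof of Proposition 3.** We adapt the lower-bound method of Bakhvalov (1959) for numerical integration.

Let $X=\{1,\dots,N\}^{\mathbb N}$. Every action prepends the symbol $i$ with probability $p_i$. For a word $w$, let $c(w)=\prod_k\gamma p_{w_k}$, and let $[w]$ be the cylinder of sequences beginning with $w$. For $x\ne y$, set $\ell(x,y)=c(w)^{\theta/d}$, where $w$ is their longest common prefix. This is an ultrametric. Prepending a symbol is a contraction, so (A1) holds with $L=1$.

For $\delta<1$, consider the minimal words with $c(w)\le\delta$. Their cylinders partition $X$, have diameters at most $\delta^{\theta/d}$, and lie at mutual distances greater than $\delta^{\theta/d}$. These words satisfy $c(w)>\gamma p_{\min}\delta$ and $\sum_wc(w)^\theta=1$, so their number is $m\asymp\delta^{-\theta}$. Every ball is a cylinder, and hence a scaled copy of $X$. This gives (A2).

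The discounted occupation measure $\mu$ from $x_0$ does not depend on the policy, and $\mu([w])\ge c(w)$. Adding an action-independent function $f$ to the reward adds $\int f\,d\mu$ to $V^*(x_0)$. In particular, $f_w=\frac14\delta^{\theta/d}\mathbf 1_{[w]}$ adds at least

$$\omega=\tfrac14\gamma p_{\min}\delta^{1+\theta/d}\asymp m^{-1-1/\beta-1/d}.$$

All rewards $\frac12+\sum_we_wf_w+\xi$ with $|e_w|\le1$ are admissible.

(i) Suppose the planner makes at most $m/2$ expansions on $\frac12+\xi$. Adding $f_w$ for every cylinder it did not query leaves its observations unchanged, but raises the value by at least $m\omega/2\asymp m^{-1/\beta-1/d}$. This exceeds $2\varepsilon$ when $m$ is a sufficiently small multiple of $\varepsilon^{-1/(1/\beta+1/d)}$, a contradiction.

(ii) Let the $e_w$ be independent uniform signs, and reveal $\xi$ to the planner. Each expansion reveals at most one sign. After at most $m/2$ expansions, the value is a known number plus a sum of at least $m/2$ independent signs with coefficients at least $\omega$.

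Erdős (1945) proved that a sum of $m'$ such terms lies in any open interval of length $2\omega$ with probability at most $2^{-m'}\binom{m'}{\lfloor m'/2\rfloor}\le m'^{-1/2}$. The success probability is therefore at most

$$(2\varepsilon/\omega+2)\sqrt{2/m}.$$

For small $\varepsilon$, this is at most $1/2$ when $m$ is a sufficiently small multiple of $\varepsilon^{-1/(1/2+1/\beta+1/d)}$. Averaging over the signs yields a fixed base reward with the stated property. □

**Proof of Proposition 4.** Let $X=\{1,\dots,K\}^{\mathbb N}$, and let action $u$ prepend $u$. Set $\ell(x,y)=K^{-|w|/d}$, where $w$ is the longest common prefix. As above, (A1) and (A2) hold with $L=1$.

Let $h$ be the largest integer with $\frac14\gamma^hK^{-h/d}>2\varepsilon+2\Lambda\sigma$. Then $K^h\asymp(\varepsilon+\sigma)^{-\kappa}$.

Run the planner with base reward $\frac12$. Some cylinder $[w]$ with $|w|=h$ is queried with probability at most $nK^{-h}$. Now use the base reward $\frac12+\frac14K^{-h/d}\mathbf 1_{[w]}$, with the same perturbation and random bits.

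The cylinder can be reached in $h$ steps, so the two optimal values differ by more than $2\varepsilon$. Both runs succeed with probability at least $1/2$. They give the same answer unless the first run queries $[w]$. Hence $nK^{-h}\ge1/2$. □

**Proof of Proposition 5.** Let $\|(x,h)\|=|x|+4|h|$ and

$$X=\{(x,h):h\ge0,\ \|(x,h)\|\le1\},$$

with $\ell$ equal to half the norm distance. Action $u\in\{-1,1\}$ sends $(x,h)$ to $(x+uh,\frac34h)$. These maps preserve $X$ and are nonexpansive. Take $\gamma=1/4$, so that $\Lambda=4/3$, and start from $(0,\frac14)$.

Let $r((x,h),u)=\frac12-\frac14ux+e((x,h),u)$, where $e$ is any function with supremum norm and Lipschitz constant at most $1/40$. Every such reward is admissible. By the intermediate value theorem, the two actions have equal rewards at some point $(x^*,0)$ with $|x^*|\le1/10$. This point is fixed by both actions, so its gap is zero.

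Lipschitz continuity of $e$ and $V^*$ gives

$$\Big|Q^*((x,h),1)-Q^*((x,h),-1)+\frac{x-x^*}2\Big|\le\frac{|x-x^*|+4h}{40}+\frac h3.$$

Hence, when $|x-x^*|\ge h>0$, the optimal action moves toward $x^*$. The inequality $|x-x^*|\le4h$ holds initially and is therefore preserved. Indeed, the next distance is at most $3h$ if $|x-x^*|\ge h$, and at most $2h$ otherwise.

At time $k$, the optimal trajectory is thus within $\ell$-distance $(3/4)^k$ of $(x^*,0)$. This proves the bound on the gaps.

By nonexpansiveness, every continuation from that state stays within the same distance of $(x^*,0)$. So every continuation loses at most $2(3/4)^k\gamma^k/(1-\gamma)$ at the root. Take $k=5j$ and note that $(3/4)^5<\gamma$. There are then $2^j$ nodes at depth $6j$ lying on policies with loss at most $2\varepsilon_j$, where $\varepsilon_j=\gamma^{6j}/(1-\gamma)$.

For $N=1$, the set $S_{\varepsilon_j}$ of Buşoniu and Munos (2012) contains every node at depth $6j$ that lies on a policy with loss at most $\varepsilon_j/\gamma=4\varepsilon_j$. Thus $|S_{\varepsilon_j}|\ge2^j\asymp\varepsilon_j^{-1/12}$, and their exponent is at least $1/12$. □
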